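\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ph}{\varphi}
\newcommand{\dt}{\partial_t}
\newcommand{\ddt}{\frac{d}{dt}}
\newcommand{\iO}{\int_\Omega}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Uad}{\mathcal U_{\rm ad}}
\newcommand{\umax}{u_{\rm max}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\diag}{diag}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}\quad}

\begin{document}

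\title{A short route to the solvability and optimal control of a
two-dimensional Cahn--Hilliard--Keller--Segel tumor growth model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of the well-posedness theorem of Colli,
Gilardi, Signori and Sprekels for a multi-species
Cahn--Hilliard--Keller--Segel system in a smooth bounded planar domain.
As in their work, the potential is regular or of logarithmic type, the mass
source is compatible with its domain, the initial data are regular, and the
controls are nonnegative and bounded. The Keller--Segel equations are estimated
on their own, without entropy. A single differential inequality bounds the
chemical potential in $H^1$, and a single comparison with a linear elliptic
problem turns this bound into the separation property. All estimates are made on
exact local solutions, so no approximation is needed. The contraction lemma that
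provides these solutions also gives continuous dependence and solves the adjoint
problem. From this we recover the existence of optimal controls for a
tracking-type cost and the first-order necessary optimality condition.

\medskip\noindent
{\bf AMS (MOS) Subject Classification:} 35K55, 35K52, 49J20, 49K20.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^2$ be a smooth bounded domain, let $T>0$, and set
$Q:=\Omega\times(0,T)$. We are concerned with the system
\begin{alignat}{2}
 &\dt\ph-\Delta\mu+\chi_\ph\Delta n=h(\ph)-m\ph &\quad&\text{in }Q,\label{I1}\\
 &-\Delta\ph+F'(\ph)=\mu &&\text{in }Q,\label{I2}\\
 &\dt a-\Delta a+\chi_a\dive(a\nabla\sigma)=a-a^2+u &&\text{in }Q,\label{I3}\\
 &\dt n-\Delta n=(\chi_\ph+c_\ph)\ph+c_nn+c_\sigma\sigma+c_0 &&\text{in }Q,\label{I4}\\
 &\dt\sigma-\Delta\sigma=1-\sigma+a(\chi_a-\sigma) &&\text{in }Q,\label{I5}\\
 &\partial_{\boldsymbol n}\ph=\partial_{\boldsymbol n}\mu=\partial_{\boldsymbol n}a
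   =\partial_{\boldsymbol n}n=\partial_{\boldsymbol n}\sigma=0
   &&\text{on }\partial\Omega\times(0,T),\label{I6}\\
 &(\ph,a,n,\sigma)(0)=(\ph_0,a_0,n_0,\sigma_0) &&\text{in }\Omega.\label{I7}
\end{alignat}
Here $\ph$ is the tumor fraction and $\mu$ its chemical potential, $a$ is the
fraction of new vasculature, $n$ is a nutrient, $\sigma$ is an angiogenetic
factor, and $u$ is a control. The two model cases for the potential are
\[
 F_{reg}(r)=\frac{c_1}4r^2(r-1)^2\ \text{ on }\R,\qquad
 F_{log}(r)=r\ln r+(1-r)\ln(1-r)+c_2r(1-r)\ \text{ on }(0,1),
\]
with $c_1,c_2>0$. The associated control problem is to minimize
\begin{equation}\label{cost}
 \cJ(\ph,u):=\frac{b_1}2\int_Q|\ph-\ph_Q|^2+\frac{b_2}2\iO|\ph(T)-\ph_\Omega|^2
 +\frac{b_3}2\int_Q|u|^2
\end{equation}
subject to \eqref{I1}--\eqref{I7}, with $u$ ranging in
\begin{equation}\label{Uad}
 \Uad:=\{u\in L^\infty(Q):\ 0\le u\le\umax\ \text{a.e. in }Q\}.
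\end{equation}

The model goes back to \cite{AGL}. Weak solutions, and more regular ones in two
dimensions, were constructed by Agosti and Signori \cite{AS}. For other couplings
of the Cahn--Hilliard and Keller--Segel equations see \cite{RSS,LRS}, and for
related control problems see \cite{BGPR,GSS}. The system above is that of Colli,
Gilardi, Signori and Sprekels \cite{CGSS}, whose arXiv version we follow in all
references to numbering and proofs. Their Theorem~2.2 states that it has a unique
strong solution, which obeys a bound independent of $u\in\Uad$ and takes its
$\ph$-values in a fixed compact subset of the domain of~$F$. Their control theory
rests on this theorem.

The proof in \cite{CGSS} starts from the free energy of the whole system. It
controls the mean value of $\ph$, invokes an inequality of Miranville and Zelik
\cite{MZ}, and goes through five a priori estimates and maximal $L^4$ regularity.
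For singular potentials it continues with an estimate for the time-differentiated
system, taken from \cite{CGRS}, and a Moser-type argument. The estimates are
formal; the approximation scheme and the positivity of $a$ are referred
to~\cite{AS}.

Our purpose is to prove the same theorem, under the same or weaker hypotheses
(see Section~\ref{STAT}), by a shorter and complete argument. It rests on three
observations.
\begin{enumerate}
\item Equations \eqref{I3} and \eqref{I5} form a closed system. Integrating
\eqref{I3} over $\Omega$ bounds $a$ in $L^2(Q)$, and this is enough to start the
linear estimates. The free energy is never used.
\item Put $S(r):=h(r)-mr$ and let $F_1$ be the convex part of $F$. When
\eqref{I1} is tested by $\dt(\mu-\chi_\ph n)$, the only singular term without a
sign is $\iO S(\ph)F_1''(\ph)\dt\ph$. It equals $-\ddt\iO P(\ph)$, where
$P'=-SF_1''$, and $P$ \emph{dominates} $|F_1'|$. Thus the term that looks worst
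controls the mean value of $\mu$, and one application of Gronwall's lemma bounds
$\mu$ in $L^\infty(0,T;H^1(\Omega))$.
\item For a singular potential, this bound and one comparison in \eqref{I2} give
$\ph\le r+C(1-r)^2$ for all $r<1$ close to $1$, and similarly near $0$. This is
the separation property.
\end{enumerate}

Several ingredients are borrowed. Local existence followed by continuation is the
classical scheme for semilinear parabolic equations \cite{Henry}. The use of
logistic damping in two-dimensional chemotaxis is well known \cite{OTYM}, and our
$L^2$ and $H^1$ estimates for $a$ are essentially those of \cite{CGSS}. Testing by
the time derivative of the chemical potential is standard and is also done there.
Our condition on $h/m$ is of the type used in \cite{GLRS}. Trudinger's inequality
was brought to the separation problem in \cite{MZ}. It is also known that an $H^1$
bound for $\mu$ suffices for separation in two dimensions: \cite{GGG} estimates
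$F_1''(\ph)$ in $L^p$ and then $F_1'(\ph)$ in $W^{1,p}$, while \cite{GP} uses a
De~Giorgi iteration and covers more general potentials. What we have not found in
the literature is the use of $P$ in the second observation and the one-step
comparison in the third.

Section~\ref{STAT} contains the assumptions and the results on the state system.
Two auxiliary lemmas are proved in Section~\ref{AUX}, and well-posedness follows
in Sections~\ref{EX} and~\ref{UNI}. Sections~\ref{CON} and~\ref{NEC} recover the
existence of optimal controls and the first-order optimality condition of
\cite{CGSS}. The linearized system and the differentiability of the
control-to-state map, which serve as tools in \cite{CGSS}, are not needed and are
not treated here.

\section{Statement of the problem and results}\label{STAT}

We write $H:=L^2(\Omega)$, $V:=H^1(\Omega)$ and
$W:=\{v\in H^2(\Omega):\partial_{\boldsymbol n}v=0\}$. The norms of $H$ and
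$L^p(\Omega)$ are $\nm\cdot$ and $\nm\cdot_p$, and $\langle\cdot,\cdot\rangle$ is
the pairing between $V^*$ and $V$. The operator $A:V\to V^*$ is given by
$\langle Av,z\rangle=\iO\nabla v\cdot\nabla z$, so that $A=-\Delta$ on $W$.

On the structure of the system we assume that
\begin{align}
 &m>0,\quad \chi_\ph,\chi_a\in(0,1),\quad c_\ph,c_n,c_\sigma,c_0\in\R,\quad
  h\in W^{2,\infty}(\R);\label{H1}\\
 &D(F)=\R\ \text{ or }\ D(F)=(0,1),\ \text{ and }\ F=F_1+F_2\ \text{ with }\
  F_1,F_2\in C^4(D(F)),\nonumber\\
 &\qquad F_1\text{ convex and }F_2'\text{ Lipschitz continuous};\label{H2}\\
 &\text{if }D(F)=\R,\text{ then }r^{-2}F(r)\to+\infty\text{ as }|r|\to\infty;\label{H3}\\
 &\text{if }D(F)=(0,1),\text{ then }F'(0^+)=-\infty,\ F'(1^-)=+\infty,\nonumber\\
 &\qquad\text{and }F_1''\le e^{C_F(|F_1'|+1)}\text{ for some }C_F>0;\label{H4}\\
 &(\inf h)/m\in D(F)\quad\text{and}\quad(\sup h)/m\in D(F).\label{H5}
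\end{align}
In both cases $F_1$ attains its minimum, and we fix $r_0\in D(F)$ with
$F_1'(r_0)=0$. On the data we assume that $\umax\in L^\infty(Q)$ is nonnegative
and that
\begin{equation}\label{H6}
\begin{split}
 &\ph_0\in W\cap H^3(\Omega),\quad \ph_0(\overline\Omega)\subset D(F),\qquad
 a_0\in V,\quad a_0>0\ \text{a.e.},\\
 &n_0,\sigma_0\in W,\quad 0\le\sigma_0\le1 .
\end{split}
\end{equation}
Set $S(r):=h(r)-mr$ and $\kappa:=\chi_\ph+c_\ph$. A \emph{solution} is a quintuple
$(\ph,\mu,a,n,\sigma)$ in
$\cY:=\cY_1\times\cY_2\times\cY_3\times\cY_4\times\cY_4$, where
\begin{align*}
 \cY_1&:=H^1(0,T;V)\cap L^\infty(0,T;W\cap H^3(\Omega))\cap C^0(\overline Q),\\
 \cY_2&:=L^\infty(0,T;V)\cap L^2(0,T;W\cap H^3(\Omega)),\\
 \cY_3&:=H^1(0,T;H)\cap L^\infty(0,T;V)\cap L^2(0,T;W),\\
 \cY_4&:=H^1(0,T;V)\cap L^\infty(0,T;W)\cap L^2(0,T;H^3(\Omega))\\
 &\qquad\cap W^{1,4}(0,T;L^4(\Omega))\cap L^4(0,T;W^{2,4}(\Omega)),
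\end{align*}
such that $\ph\in D(F)$, $a>0$ and $0\le\sigma\le1$ a.e.\ in $Q$, the initial
condition \eqref{I7} holds, and, a.e.\ in $(0,T)$,
\begin{align}
 &\dt\ph+A(\mu-\chi_\ph n)=S(\ph),\label{e1}\\
 &A\ph+F'(\ph)=\mu,\label{e2}\\
 &\dt a+Aa+\chi_a\dive(a\nabla\sigma)=a-a^2+u,\label{e3}\\
 &\dt n+An=\kappa\ph+c_nn+c_\sigma\sigma+c_0,\label{e4}\\
 &\dt\sigma+A\sigma=1-\sigma+a(\chi_a-\sigma).\label{e5}
\end{align}
For functions in $\cY$, these equations are equivalent to the variational
equations (2.22)--(2.26) of \cite{CGSS}.

\begin{theorem}\label{main}
Assume \eqref{H1}--\eqref{H6}. For every $u\in\Uad$, problem
\eqref{e1}--\eqref{e5}, \eqref{I7} has exactly one solution. It satisfies
\begin{equation}\label{stab}
 \nm{(\ph,\mu,a,n,\sigma)}_{\cY}\le K_1\qquad\text{and}\qquad
 r_-\le\ph\le r_+\ \text{ in }\overline Q,
\end{equation}
where $K_1>0$ and $r_\pm\in D(F)$ depend only on $\Omega$, $T$, the structure,
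the initial data and $\umax$.
\end{theorem}

\begin{theorem}\label{dep}
Assume \eqref{H1}--\eqref{H6}. Let $u_1,u_2\in\Uad$, and let
$(\ph,\mu,a,n,\sigma)$ be the difference of the corresponding solutions. Then
\begin{multline*}
 \nm\ph_{H^1(0,T;H)\cap L^\infty(0,T;W)\cap L^2(0,T;H^4(\Omega))}
 +\nm\mu_{L^2(0,T;W)}+\nm a_{\cY_3}\\
 +\nm{(n,\sigma)}_{H^1(0,T;V)\cap L^\infty(0,T;W)\cap L^2(0,T;H^3(\Omega))}
 \le K_2\nm{u_1-u_2}_{L^2(Q)},
\end{multline*}
where $K_2$ depends on the same quantities as $K_1$.
\end{theorem}

\begin{remark}
These statements contain Theorems~2.2 and~2.3 of \cite{CGSS}. Hypothesis (2.14)
there requires an interval containing $[r_0-R,r_0+R]$ to lie in $D(F)$, where
$R=\sup|h/m-r_0|$, and so it implies \eqref{H5}. For $D(F)=(0,1)$, it is also
assumed there that $\ph_0\in H^4(\Omega)$ and $A\ph_0+F'(\ph_0)\in W$. Then
$F'(\ph_0)$ is bounded, so $\ph_0$ is as in \eqref{H6}. The norms in
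Theorem~\ref{dep} are stronger than those in \cite{CGSS}.
\end{remark}

We now list the standard facts that will be used. For $s\in\mathbb Z$, let $V_s$
be the Hilbert scale of $A$, with norm $\nm{(I+A)^{s/2}v}$. Then $V_{-1}=V^*$,
$V_0=H$, $V_1=V$, $V_2=W$ and $V_3=W\cap H^3(\Omega)$. For $s\ge0$, elliptic
regularity shows that the norm of $H^s(\Omega)$ is an equivalent norm on $V_s$.
We use the embeddings $V\subset L^p(\Omega)$ for $p<\infty$ and
$H^2(\Omega)\subset C^0(\overline\Omega)$, the Poincar\'e--Wirtinger inequality,
and the interpolation and Ladyzhenskaya inequalities
\begin{equation}\label{lady}
 \nm v_{V_s}^2\le\nm v_{V_{s-1}}\nm v_{V_{s+1}},\qquad
 \nm v_4^2\le C_\Omega\nm v\,\nm v_V .
\end{equation}
By the latter, a bound in $L^\infty(0,\tau;H)\cap L^2(0,\tau;V)$ gives a bound in
$L^4(Q_\tau)$, where $Q_\tau:=\Omega\times(0,\tau)$. We also need Trudinger's
inequality \cite{Tru,NSY} in the form
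\begin{equation}\label{trud}
 \iO e^{|v|}\le C_\Omega\,e^{C_\Omega\nm v_V^2}\qquad\text{for every }v\in V.
\end{equation}
Finally, for $k\in\{1,2\}$ and $0<\tau\le T$, set
\begin{gather*}
 E^k_s(\tau):=H^1(0,\tau;V_{s-k})\cap L^2(0,\tau;V_{s+k})\subset C^0([0,\tau];V_s),\\
 \nm v_{E^k_s(\tau)}^2:=\max_{[0,\tau]}\nm v_{V_s}^2
 +\int_0^\tau\bigl(\nm{\dt v}_{V_{s-k}}^2+\nm v_{V_{s+k}}^2\bigr).
\end{gather*}
If $v_0\in V_s$ and $f\in L^2(0,\tau;V_{s-k})$, then the problem $\dt v+A^kv=f$,
$v(0)=v_0$ has a unique solution in $E^k_s(\tau)$, and
\begin{equation}\label{lin}
 \nm v_{E^k_s(\tau)}\le C_T\bigl(\nm{v_0}_{V_s}+\nm f_{L^2(0,\tau;V_{s-k})}\bigr)
\end{equation}
with $C_T$ independent of $\tau$. This is the Hilbert space theory of \cite{LM},
and it can be checked by expanding in the eigenfunctions of $A$.

The letter $c$ stands for constants that depend only on the quantities listed in
Theorem~\ref{main}. In particular, they do not depend on $u$ or $\tau$. The
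dependence of constants called $C$ is specified where they occur.

\section{Two auxiliary results}\label{AUX}

The first lemma is the source of the separation property.

\begin{lemma}\label{sep}
Assume \eqref{H2}--\eqref{H4}. For every $M>0$ there are $r_\pm\in D(F)$ with the
following property. If $\ph\in W$ takes values in $D(F)$ a.e., $\mu\in V$,
$A\ph+F'(\ph)=\mu$ and $\nm\ph_V+\nm\mu_V\le M$, then $r_-\le\ph\le r_+$.
\end{lemma}

\begin{proof}
Here $C$ depends only on $\Omega$, $F$ and $M$. Put $\beta:=F_1'$ and
$g:=\mu+\ph-F_2'(\ph)$, so that $(I+A)\ph+\beta(\ph)=g$ and $\nm g_V\le C$.
For $r\in D(F)$, let
\[
 g_r:=g-r-\beta(r),\qquad z:=(I+A)^{-1}g_r^+ .
\]
Testing the equation for $z$ by $z^-$ shows that $z\ge0$. Moreover,
\[
 (I+A)(\ph-r-z)+\beta(\ph)-\beta(r)=-g_r^-\le0 .
\]
Test this by $(\ph-r-z)^+$. Where the test function is positive we have $\ph>r$,
and hence $\beta(\ph)\ge\beta(r)$. It follows that $\ph\le r+z$. Since
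$\nm z_\infty\le C\nm z_W\le C\nm{g_r^+}$, this and the symmetric argument give
\begin{equation}\label{comp}
 r-C\nm{g_r^-}\le\ph\le r+C\nm{g_r^+}\qquad\text{for every }r\in D(F).
\end{equation}
If $D(F)=\R$, the choice $r=r_0$ ends the proof.

Let $D(F)=(0,1)$. By \eqref{H4}, the function $e^{-C_F|\beta|}$ has Lipschitz
constant at most $C_Fe^{C_F}$ and tends to zero at both endpoints. Therefore
\[
 e^{-C_F|\beta(r)|}\le C\min\{r,1-r\}.
\]
Apply the inequality $s^+\le\lambda^{-1}e^{\lambda s}$ with $\lambda:=2C_F$. Since
$\beta(r)$ has the sign of $r-r_0$, we find
\[
 g_r^+\le Ce^{\lambda|g|}(1-r)^2\quad\text{for }r\ge r_0,\qquad
 g_r^-\le Ce^{\lambda|g|}r^2\quad\text{for }r\le r_0 .
\]
By \eqref{trud}, $\nm{e^{\lambda|g|}}\le C$. Hence \eqref{comp} yields
$\ph\le r+C(1-r)^2$ for $r\in[r_0,1)$ and $\ph\ge r-Cr^2$ for $r\in(0,r_0]$.
The first bound is less than $1$ for $r$ near $1$, and the second is positive for
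$r$ near $0$.
\end{proof}

The second lemma is the usual contraction argument, in a form that fits both the
state system and its adjoint. Given finitely many pairs $(k_i,s_i)$, set
\[
 \cH:=\prod_iV_{s_i-k_i},\quad \cV:=\prod_iV_{s_i},\quad
 \cD:=\prod_iV_{s_i+k_i},\quad E(\tau):=\prod_iE^{k_i}_{s_i}(\tau),
\]
and $\cA:=\diag(A^{k_i})$. Let $\cO\subset\cV$ be open, and let
$N:(0,T)\times(\cO\cap\cD)\to\cH$ satisfy $N(\cdot,z)\in L^2(0,T;\cH)$ for each
$z$. We call $N$ \emph{tame} on $B\subset\cO$, with constant $L$, if
\begin{equation}\label{tame}
 \nm{N(t,y)-N(t,z)}_\cH^2\le L\bigl(\nm{y-z}_\cV\nm{y-z}_\cD
 +\nm z_\cD\nm{y-z}_\cV^2\bigr)
\end{equation}
for a.a.\ $t$ and all $y,z\in B\cap\cD$. For $y_0\in\cO$ and $f\in L^2(0,T;\cH)$,
a solution on $[0,\tau]$ of
\begin{equation}\label{abs}
 \dt y+\cA y=N(t,y)+f,\qquad y(0)=y_0,
\end{equation}
is understood to be an element of $E(\tau)$ with values in $\cO$.

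\begin{lemma}\label{evol}
Assume that each compact subset of $\cO$ has a neighborhood on which $N$ is tame.

{\rm(i)} Let $y$ and $z$ solve \eqref{abs} on $[0,\tau]$ with data $(y_0,f)$ and
$(z_0,g)$. If they take values in a set on which \eqref{tame} holds, then
\[
 \nm{y-z}_{E(\tau)}\le C\bigl(\nm{y_0-z_0}_\cV+\nm{f-g}_{L^2(0,\tau;\cH)}\bigr),
\]
where $C$ depends only on $L$, $T$ and an upper bound for $\nm z_{E(\tau)}$.
In particular, solutions are unique.

{\rm(ii)} Fix $y_0$ and $f$. Suppose that there are $M>0$ and a set
$B\subset\cO$, closed in $\cV$, such that every solution on any $[0,\tau]$ takes
values in $B$ and has $\nm y_{E(\tau)}\le M$. Then \eqref{abs} has a solution on
$[0,T]$.
\end{lemma}

\begin{proof}
(i) Let $d:=y-z$ and $\eta:=\nm{y_0-z_0}_\cV+\nm{f-g}_{L^2(0,\tau;\cH)}$.
By \eqref{lin}, \eqref{tame} and Young's inequality,
\[
 \nm d_{E(t)}^2\le C\eta^2+\frac12\int_0^t\nm d_\cD^2
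 +C\int_0^t(1+\nm z_\cD)\nm d_\cV^2\qquad\text{for }t\le\tau .
\]
Absorb the middle term and apply Gronwall's lemma. Uniqueness follows because
solutions have compact range in $\cO$.

(ii) Let $\hat y\in E(T)$ solve \eqref{abs} with $N$ replaced by $0$. Choose
$\rho>0$ such that $N$ is tame on the closed ball of $\cV$ with center $y_0$ and
radius $2\rho$. Take $\tau$ so small that $\nm{\hat y(t)-y_0}_\cV\le\rho$ on
$[0,\tau]$. On the set $\mathcal K:=\{y:\nm{y-\hat y}_{E(\tau)}\le\rho\}$,
inequality \eqref{tame} gives
\[
 \nm{N(\cdot,y)-N(\cdot,z)}_{L^2(0,\tau;\cH)}^2
 \le L\tau^{1/2}\bigl(1+\rho+\nm{\hat y}_{E(T)}\bigr)\nm{y-z}_{E(\tau)}^2 .
\]
Using \eqref{tame} with a fixed element $z\in\cD$ of the ball, we also see that
$N(\cdot,\hat y)\in L^2(0,\tau;\cH)$, and its norm tends to zero with $\tau$.
Map $y\in\mathcal K$ to the solution of the linear problem with right-hand side
$N(\cdot,y)+f$ and initial value $y_0$. By \eqref{lin}, for small $\tau$ this map
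has Lipschitz constant at most $1/2$ and moves $\hat y$ by at most $\rho/2$. It
therefore has a fixed point in $\mathcal K$, which is a local solution.

Let $\tau^*$ be the supremum of the existence times. By uniqueness and the bound
$M$, the local solutions define an element $y\in E(\tau^*)$, and
$y(\tau^*)\in B\subset\cO$. If $\tau^*<T$, the local construction started at
$\tau^*$ would extend $y$. Hence $\tau^*=T$.
\end{proof}

\section{Existence and stability}\label{EX}

In this section we fix $u\in\Uad$ and construct a solution satisfying
\eqref{stab}.

\step{Reformulation}
We eliminate $\mu$ by means of \eqref{e2} and take $y=(\ph,a,n,\sigma)$ in
$E(\tau):=(E^2_2\times E^1_1\times E^1_2\times E^1_2)(\tau)$. Thus
\[
 \cH=H\times H\times V\times V,\qquad \cV=W\times V\times W\times W,\qquad
 \cD=V_4\times W\times V_3\times V_3 .
\]
Let $\cO:=\{y\in\cV:\ph(\overline\Omega)\subset D(F)\}$. The system becomes
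\eqref{abs} with $f=(0,u,0,0)$ and
\[
 N(y):=\begin{pmatrix}
 -AF'(\ph)+\chi_\ph An+S(\ph)\\
 -\chi_a\dive(a\nabla\sigma)+a-a^2\\
 \kappa\ph+c_nn+c_\sigma\sigma+c_0\\
 1-\sigma+a(\chi_a-\sigma)
 \end{pmatrix}.
\]
We claim that $N$ is tame on
\[
 B(K,M):=\{y\in\cV:\ \ph(\overline\Omega)\subset K,\ \nm y_\cV\le M\}
\]
for every $M>0$ and every compact interval $K\subset D(F)$. Indeed,
\begin{equation}\label{chain}
 F'(\ph)\in W\quad\text{and}\quad AF'(\ph)=F''(\ph)A\ph-F'''(\ph)|\nabla\ph|^2 .
\end{equation}
The functions $F''$ and $F'''$ are Lipschitz continuous on $K$, and
$W\subset L^\infty(\Omega)\cap W^{1,4}(\Omega)$. Also, multiplication is bounded
from $V\times V$ to $H$ and from $V\times W$ to $V$. Hence all terms of $N$ except
the chemotactic one are Lipschitz continuous from $B(K,M)\subset\cV$ to $\cH$.
For the bilinear map $\Gamma(y,\tilde y):=\dive(a\nabla\tilde\sigma)$, inequality
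\eqref{lady} gives
\begin{align*}
 \nm{\Gamma(y,\tilde y)}^2
 &\le2\nm{\nabla a}_4^2\nm{\nabla\tilde\sigma}_4^2+2\nm a_4^2\nm{\Delta\tilde\sigma}_4^2\\
 &\le c\nm y_\cV\nm y_\cD\nm{\tilde y}_\cV^2
  +c\nm y_\cV^2\nm{\tilde y}_\cV\nm{\tilde y}_\cD .
\end{align*}
With $d=y-z$ we have
$\Gamma(y,y)-\Gamma(z,z)=\Gamma(d,z)+\Gamma(z,d)+\Gamma(d,d)$, and \eqref{tame}
follows.

The sets $B(K,M)$ are closed, and each compact subset of $\cO$ lies in the
interior of one of them. By Lemma~\ref{evol}(ii), it remains to estimate an
arbitrary solution $y\in E(\tau)$, uniformly in $\tau$. We fix such a solution
and set $\mu:=A\ph+F'(\ph)$.

\step{Positivity and boundedness}
The function $G(s):=\sqrt{1+s^2}-s$ is positive, decreasing and convex. From
$G'=-G/\sqrt{1+s^2}$ and $G''=(1+s^2)^{-3/2}$ we obtain $|sG'|\le G$ and
$s^2G''\le2G$. All these properties pass to $G_\varepsilon(s):=G(s/\varepsilon)$
for $\varepsilon>0$. Test \eqref{e3} by $G_\varepsilon'(a)$. Since $u\ge0$,
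Young's inequality gives
\begin{align*}
 \ddt\iO G_\varepsilon(a)
 &\le\iO G_\varepsilon''(a)\bigl(\chi_aa\nabla\sigma\cdot\nabla a-|\nabla a|^2\bigr)
   +\iO aG_\varepsilon'(a)(1-a)\\
 &\le\bigl(\nm{\nabla\sigma}_\infty^2+1+\nm a_\infty\bigr)\iO G_\varepsilon(a).
\end{align*}
The coefficient is integrable in time and independent of $\varepsilon$. As
$a_0>0$ a.e., dominated convergence shows that $\iO G_\varepsilon(a_0)\to0$ as
$\varepsilon\to0$. By Gronwall's lemma, $\iO G_\varepsilon(a(t))\to0$ for every
$t$. But $G_\varepsilon\ge1$ on $(-\infty,0]$, so $a(t)>0$ a.e.\ in $\Omega$.

The right-hand side $g:=1-\sigma+a(\chi_a-\sigma)$ of \eqref{e5} is now negative
where $\sigma>1$ and positive where $\sigma<0$. Testing \eqref{e5} by
$(\sigma-1)^+$ and by $-\sigma^-$, we conclude that
\begin{equation}\label{signs}
 a>0\quad\text{and}\quad0\le\sigma\le1\qquad\text{a.e. in }Q_\tau .
\end{equation}

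\step{First a priori estimate}
Integrating \eqref{e3} over $\Omega$ gives $\ddt\iO a+\nm a^2=\iO(a+u)$, whence
$\nm a_{L^2(Q_\tau)}\le c$. Since $|g|\le1+a$, estimate \eqref{lin} yields
$\nm\sigma_{E^1_1(\tau)}\le c$. Next, test \eqref{e3} by $a$ and use \eqref{lady}:
\[
 \frac12\ddt\nm a^2+\nm{\nabla a}^2\le\frac{\chi_a}2\iO a^2A\sigma+\iO(a+u)a
 \le\frac12\nm{\nabla a}^2+c(1+\nm{A\sigma}^2)\nm a^2+c .
\]
By Gronwall's lemma, $a$ is bounded in $L^\infty(0,\tau;H)\cap L^2(0,\tau;V)$, as
is $\nabla\sigma$. Both are thus bounded in $L^4(Q_\tau)$, and
$\nabla g=(\chi_a-\sigma)\nabla a-(1+a)\nabla\sigma$ is bounded in $L^2(Q_\tau)$.
Now \eqref{lin} bounds $\sigma$ in $E^1_2(\tau)$. In particular, $\Delta\sigma$ is
bounded in $L^4(Q_\tau)$ and $\nabla\sigma$ in $L^2(0,\tau;L^\infty(\Omega))$.
Write \eqref{e3} as
\[
 \dt a+Aa=-\chi_a\nabla\sigma\cdot\nabla a+\bigl(a-a^2+u-\chi_aa\Delta\sigma\bigr).
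\]
The term in parentheses is bounded in $L^2(Q_\tau)$. So \eqref{lin} gives
$\nm a_{E^1_1(t)}^2\le c+c\int_0^t\nm{\nabla\sigma}_\infty^2\nm a_V^2$, and
Gronwall's lemma leads to
\begin{equation}\label{KS}
 \nm a_{E^1_1(\tau)}+\nm\sigma_{E^1_2(\tau)}\le c .
\end{equation}

\step{Regularity}
This step only serves to justify the next one; no uniform bound is claimed.
The function $\ph$ lies in $C^0([0,\tau];W)\cap L^2(0,\tau;V_4)$ and has compact
range in $D(F)$. The third derivatives of $F'(\ph)$ are sums of terms of the form
$F''(\ph)D^3\ph$, $F'''(\ph)D\ph D^2\ph$ and $F^{(4)}(\ph)(D\ph)^3$, all of which
belong to $L^2(Q_\tau)$. Hence $F'(\ph)\in L^2(0,\tau;V_3)$, and the first
component of $N(y)$ belongs to $L^2(0,\tau;V)$. Since $\ph_0\in V_3$, the linear
theory gives $\ph\in E^2_3(\tau)$, and in particular $\dt\ph\in L^2(0,\tau;V)$.
Therefore $w:=\mu-\chi_\ph n$ belongs to
$E^2_1(\tau)=H^1(0,\tau;V^*)\cap L^2(0,\tau;V_3)$, and
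\begin{equation}\label{w}
 Aw=S(\ph)-\dt\ph,\qquad \dt w=A\dt\ph+F''(\ph)\dt\ph-\chi_\ph\dt n .
\end{equation}
In this class, $\nm{\nabla w}^2$ is absolutely continuous, with derivative
$2\langle\dt w,Aw\rangle$.

\step{Second a priori estimate}
By \eqref{H5}, there are $\delta>0$ and points $s_-<r_0<s_+$ of $D(F)$ such that
$S\ge\delta$ to the left of $s_-$ and $S\le-\delta$ to the right of $s_+$. Let $P$
be a primitive of $-SF_1''$ on $D(F)$. Then $P-\delta|F_1'|$ is nonincreasing to
the left of $s_-$ and nondecreasing to the right of $s_+$, so it is bounded from
below. We fix the additive constant in $P$ so that
\begin{equation}\label{P}
 P\ge\delta|F_1'|\quad\text{on }D(F).
\end{equation}
Pair the two identities in \eqref{w}. Since
$F_1''(\ph)S(\ph)\dt\ph=-\dt P(\ph)$, we obtain
\begin{multline*}
 \ddt\Bigl(\frac12\nm{\nabla w}^2+\iO P(\ph)\Bigr)+\nm{\nabla\dt\ph}^2
 +\iO F_1''(\ph)|\dt\ph|^2\\
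 =\iO\nabla S(\ph)\cdot\nabla\dt\ph
 +\iO\bigl(F_2''(\ph)\dt\ph-\chi_\ph\dt n\bigr)\bigl(S(\ph)-\dt\ph\bigr).
\end{multline*}
To this we add
\begin{align*}
 \frac12\ddt\nm\ph_V^2&=\iO(\ph\,\dt\ph+\nabla\ph\cdot\nabla\dt\ph),\\
 \frac12\ddt\nm n_V^2+\nm{\dt n}^2
 &=\iO\bigl(\kappa\ph+(c_n+1)n+c_\sigma\sigma+c_0\bigr)\dt n,
\end{align*}
the second of which comes from \eqref{e4}. Define
\[
 \Lambda:=1+\frac12\bigl(\nm{\nabla w}^2+\nm\ph_V^2+\nm n_V^2\bigr)+\iO P(\ph).
\]
We have $F_1''\ge0$, $|F_2''|\le c$, $|\sigma|\le1$ and
$\nm{S(\ph)}_V^2\le c\Lambda$. Young's inequality then gives
\[
 \Lambda'+\frac34\nm{\nabla\dt\ph}^2\le c\Lambda+c\nm{\dt\ph}^2 .
\]
Testing the first identity in \eqref{w} by $\dt\ph$, we find
\begin{equation}\label{dtphi}
 \nm{\dt\ph}^2\le\nm{S(\ph)}^2+2\nm{\nabla w}\,\nm{\nabla\dt\ph},
\end{equation}
and consequently
\[
 \Lambda'+\frac12\nm{\nabla\dt\ph}^2\le c\Lambda .
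\]
The value $\Lambda(0)$ is finite and determined by the initial data, since
$w(0)=A\ph_0+F'(\ph_0)-\chi_\ph n_0\in V$. Gronwall's lemma bounds $\Lambda$ on
$[0,\tau]$ and, with \eqref{dtphi}, bounds $\dt\ph$ in $L^2(0,\tau;V)$. By
\eqref{P}, the integral $\iO\mu=\iO F'(\ph)$ is bounded as well, and so is
$\nm{\nabla\mu}=\nm{\nabla w+\chi_\ph\nabla n}$. The Poincar\'e--Wirtinger
inequality now gives
\begin{equation}\label{CH}
 \nm{(\ph,\mu,n)}_{L^\infty(0,\tau;V)}+\nm{\dt\ph}_{L^2(0,\tau;V)}\le c .
\end{equation}

\step{Separation property and conclusion}
By \eqref{CH} and Lemma~\ref{sep}, we have $r_-\le\ph\le r_+$ on
$\overline{Q_\tau}$, with $r_\pm\in D(F)$ independent of $u$ and $\tau$. The
remaining bounds are read off from the equations, in the following order.
\begin{itemize}
\item $A\ph=\mu-F'(\ph)$ is bounded in $L^\infty(0,\tau;V)$, so $\ph$ is bounded
in $L^\infty(0,\tau;V_3)$.
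\item The right-hand side of \eqref{e4} is bounded in $L^\infty(0,\tau;V)$, so $n$
is bounded in $E^1_2(\tau)$ by \eqref{lin}.
\item $Aw=S(\ph)-\dt\ph$ is bounded in $L^2(0,\tau;V)$, so $w$ and
$\mu=w+\chi_\ph n$ are bounded in $L^2(0,\tau;V_3)$.
\item By \eqref{chain}, $A\ph=\mu-F'(\ph)$ is bounded in $L^2(0,\tau;W)$, so $\ph$
is bounded in $L^2(0,\tau;V_4)$.
\end{itemize}
Together with \eqref{KS} and \eqref{CH}, these show that, for some $M_1$
independent of $u$ and $\tau$,
\begin{equation}\label{B1}
 \nm y_{E(\tau)}\le M_1\quad\text{and}\quad
 y(t)\in B_1:=B([r_-,r_+],M_1)\ \text{ for all }t\in[0,\tau].
\end{equation}
Lemma~\ref{evol}(ii) provides a solution on $[0,T]$, and all the above holds with
$\tau=T$.

Only the $L^4$ norms in $\cY_4$ remain. The derivatives of $n$ and $\sigma$ of
order at most two in space are bounded in $L^\infty(0,T;H)\cap L^2(0,T;V)$, hence
in $L^4(Q)$. Then $\dt n$ and $\dt\sigma$ are bounded in $L^4(Q)$ by \eqref{e4}
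and \eqref{e5}. This proves existence and \eqref{stab}.\qed

\section{Uniqueness and continuous dependence}\label{UNI}

Let $(\ph,\mu,a,n,\sigma)\in\cY$ be any solution. As $\ph$ and $\mu$ belong to
$L^\infty(0,T;V)$, Lemma~\ref{sep} shows that $\ph$ has compact range in $D(F)$.
By \eqref{chain}, $A\ph=\mu-F'(\ph)\in L^2(0,T;W)$, so $\ph\in L^2(0,T;V_4)$. Thus
$y=(\ph,a,n,\sigma)$ belongs to $E(T)$ and solves \eqref{abs}. By
Lemma~\ref{evol}(i), it is the solution constructed in Section~\ref{EX}. This
completes the proof of Theorem~\ref{main}.

Now let $y_1$ and $y_2$ correspond to $u_1,u_2\in\Uad$. Both satisfy \eqref{B1},
and $N$ is tame on $B_1$. Lemma~\ref{evol}(i) gives
\begin{equation}\label{lip}
 \nm{y_1-y_2}_{E(T)}\le c\nm{u_1-u_2}_{L^2(Q)} .
\end{equation}
By \eqref{e2} and \eqref{chain}, we also have
$\nm{\mu_1-\mu_2}_W\le c\nm{\ph_1-\ph_2}_{V_4}$ a.e.\ in $(0,T)$.
Theorem~\ref{dep} follows.\qed

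\section{The control problem}\label{CON}

From now on we assume \eqref{H1}--\eqref{H6} and, as in \cite{CGSS},
\begin{equation}\label{H7}
 b_1,b_2\ge0,\qquad b_3>0,\qquad \ph_Q\in L^2(Q),\qquad \ph_\Omega\in V .
\end{equation}
We write $J(u):=\cJ(\ph,u)$, where $\ph$ is the first component of the solution
corresponding to $u$.

\begin{theorem}\label{opt}
Under \eqref{H1}--\eqref{H6} and \eqref{H7}, the functional $J$ attains its
minimum on $\Uad$.
\end{theorem}

\begin{proof}
Let $(u_j)$ be a minimizing sequence, with states $y_j$. By \eqref{B1}, along a
subsequence $u_j\to u^*\in\Uad$ weakly in $L^2(Q)$ and $y_j\to y^*$ weakly in
$E(T)$. The embedding $\cD\subset\cV$ is compact, so the Aubin--Lions lemma
\cite{Simon} gives $y_j\to y^*$ strongly in $L^2(0,T;\cV)$. In particular, $y^*$
takes values in $B_1$. By \eqref{tame} and \eqref{B1},
\[
 \nm{N(y_j)-N(y^*)}_{L^2(0,T;\cH)}^2\le c\nm{y_j-y^*}_{L^2(0,T;\cV)}\to0 .
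\]
Hence $y^*$ solves \eqref{abs} with the control $u^*$. Since $\cJ$ is convex and
continuous on $E^2_2(T)\times L^2(Q)$, we conclude that
$J(u^*)\le\liminf_jJ(u_j)$.
\end{proof}

\section{Necessary conditions for optimality}\label{NEC}

Fix $u^*\in\Uad$, with state $y^*=(\ph^*,a^*,n^*,\sigma^*)$. For
$p=(p_1,p_3,p_4,p_5)$, define
\[
 \cB(t)p:=\begin{pmatrix}
 -F''(\ph^*)Ap_1+S'(\ph^*)p_1+\kappa p_4\\
 \chi_a\nabla\sigma^*\cdot\nabla p_3+(1-2a^*)p_3+(\chi_a-\sigma^*)p_5\\
 \chi_\ph Ap_1+c_np_4\\
 -\chi_a\dive(a^*\nabla p_3)-(1+a^*)p_5+c_\sigma p_4
 \end{pmatrix},
\]
where $\langle-\dive(a^*\nabla p_3),v\rangle:=\iO a^*\nabla p_3\cdot\nabla v$.
With $\cA=\diag(A^2,A,A,A)$ as before, the adjoint problem is
\begin{equation}\label{adj}
\begin{split}
 -\dt p+\cA p&=\cB(t)p+\bigl(b_1(\ph^*-\ph_Q),0,0,0\bigr),\\
 p(T)&=\bigl(b_2(\ph^*(T)-\ph_\Omega),0,0,0\bigr).
\end{split}
\end{equation}
On setting $p_2:=Ap_1$, this is the adjoint problem of \cite{CGSS}.

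\begin{theorem}\label{adjthm}
Under \eqref{H1}--\eqref{H6} and \eqref{H7}, problem \eqref{adj} has a unique
solution $p$ in $(E^2_1\times E^1_1\times E^1_1\times E^1_0)(T)$. Moreover,
$p_2\in L^2(0,T;V)$ and $p_4\in E^1_2(T)$.
\end{theorem}

\begin{proof}
We reverse time and use Lemma~\ref{evol} with the spaces
\[
 \tilde\cH=V^*\times H\times H\times V^*,\qquad
 \tilde\cV=V\times V\times V\times H,\qquad
 \tilde\cD=V_3\times W\times W\times V .
\]
The data in \eqref{adj} belong to $L^2(0,T;\tilde\cH)$ and $\tilde\cV$. The
functions $F''(\ph^*)$, $S'(\ph^*)$ and $\sigma^*$ are bounded, and $a^*$ and
$\nabla\sigma^*$ belong to $L^\infty(0,T;L^4(\Omega))$. H\"older's inequality and
\eqref{lady} therefore give
\[
 \nm{\cB(t)p}_{\tilde\cH}^2
 \le c\bigl(\nm{p_1}_W^2+\nm{\nabla p_3}_4^2+\nm p_{\tilde\cV}^2\bigr)
 \le c\nm p_{\tilde\cV}\nm p_{\tilde\cD}.
\]
So the linear map $\cB$ is tame on all of $\tilde\cV$. Part (i) of the lemma, with
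$z=0$, bounds every local solution, and part (ii) gives a global one. Finally,
$p_2=Ap_1\in L^2(0,T;V)$, and \eqref{lin} applied to the equation for $p_4$ gives
$p_4\in E^1_2(T)$.
\end{proof}

\begin{theorem}\label{nec}
Assume \eqref{H1}--\eqref{H6} and \eqref{H7}. Let $u^*$ minimize $J$ on $\Uad$,
and let $p$ solve \eqref{adj}. Then
\begin{equation}\label{VI}
 \int_Q(p_3+b_3u^*)(u-u^*)\ge0\qquad\text{for every }u\in\Uad ,
\end{equation}
that is, $u^*$ is the $L^2(Q)$-projection of $-p_3/b_3$ onto $\Uad$.
\end{theorem}

\begin{proof}
We compute the increment of the cost directly by means of the adjoint state, as
is customary for maximum principles. Let $u\in\Uad$ have the state $y$, and put
$d=(\psi,\alpha,\nu,\omega):=y-y^*$. The Taylor remainders
\[
 \rho_F:=F'(\ph)-F'(\ph^*)-F''(\ph^*)\psi,\qquad
 \rho_S:=S(\ph)-S(\ph^*)-S'(\ph^*)\psi
\]
are bounded by $c\psi^2$, owing to \eqref{stab} and \eqref{H1}. Expanding the
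quadratic terms of $N$ and integrating by parts, we find
\[
 \iO\bigl(N(y)-N(y^*)\bigr)\cdot p=\langle\cB p,d\rangle+\mathcal R,
\]
where
\[
 \mathcal R:=\iO\bigl(\rho_Sp_1-\rho_Fp_2+\chi_a\alpha\nabla\omega\cdot\nabla p_3
 -\alpha^2p_3-\alpha\omega p_5\bigr).
\]
As $V\subset L^4(\Omega)$, we have
$|\mathcal R|\le c\nm d_\cV^2\nm p_{\tilde\cD}$. By \eqref{lip}, it follows that
$\int_0^T|\mathcal R|=O(\nm{u-u^*}_{L^2(Q)}^2)$.

All components of $d$ and $p$ belong to $H^1(0,T;V^*)\cap L^2(0,T;V)$, so we may
differentiate $\iO d\cdot p$. The terms containing $\cA$ cancel by symmetry, and
those containing $\cB$ cancel by the identity above. What is left is
\[
 \ddt\iO d\cdot p=\iO(u-u^*)p_3-b_1\iO(\ph^*-\ph_Q)\psi+\mathcal R .
\]
Integrate over $(0,T)$, using $d(0)=0$ and the terminal value of $p$. The result
expresses the terms of $J(u)-J(u^*)$ that are linear in $\psi$. The quadratic
terms are controlled by \eqref{lip}, and we arrive at
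\[
 J(u)-J(u^*)=\int_Q(p_3+b_3u^*)(u-u^*)+O\bigl(\nm{u-u^*}_{L^2(Q)}^2\bigr),
\]
uniformly for $u\in\Uad$. Replace $u$ by $u^*+\theta(u-u^*)\in\Uad$, divide by
$\theta\in(0,1]$, and let $\theta\to0$. This gives \eqref{VI}.
\end{proof}

\begin{remark}
The proof compares $u^*$ only with controls that are close to it in
$L^\infty(Q)$. Hence \eqref{VI} also holds for local minimizers in the sense of
$L^q(Q)$, for any $1\le q\le\infty$.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{AGL} A.~Agosti, A.~Giotta Lucifero, S.~Luzzi, An image-informed
Cahn--Hilliard Keller--Segel multiphase field model for tumor growth with
angiogenesis, \emph{Appl. Math. Comput.} {\bf445} (2023), 127834.

\bibitem{AS} A.~Agosti, A.~Signori, Analysis of a multi-species
Cahn--Hilliard--Keller--Segel tumor growth model with chemotaxis and
angiogenesis, \emph{J. Differential Equations} {\bf403} (2024), 308--367;
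arXiv:2311.13470.

\bibitem{BGPR} P.~Braz e Silva, F.~Guill\'en-Gonz\'alez, C.~F.~Perusato,
M.~A.~Rodr\'iguez-Bellido, Bilinear optimal control for weak solutions of the
Keller--Segel logistic model in 2D domains, arXiv:2206.15111.

\bibitem{CGRS} P.~Colli, G.~Gilardi, E.~Rocca, J.~Sprekels, Well-posedness and
optimal control for a Cahn--Hilliard--Oono system with control in the mass term,
\emph{Discrete Contin. Dyn. Syst. Ser.~S} {\bf15} (2022), 2135--2172.

\bibitem{CGSS} P.~Colli, G.~Gilardi, A.~Signori, J.~Sprekels, Solvability and
optimal control of a multi-species Cahn--Hilliard--Keller--Segel tumor growth
model, \emph{ESAIM Control Optim. Calc. Var.} {\bf31} (2025), Paper No.~85;
arXiv:2407.18162.

\bibitem{GGG} C.~G.~Gal, A.~Giorgini, M.~Grasselli, The separation property for
2D Cahn--Hilliard equations: local, nonlocal and fractional energy cases,
\emph{Discrete Contin. Dyn. Syst.} {\bf43} (2023), 2270--2304.

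\bibitem{GP} C.~G.~Gal, A.~Poiatti, Unified framework for the separation property
in binary phase-segregation processes with singular entropy densities,
\emph{European J. Appl. Math.} {\bf36} (2025), 40--67.

\bibitem{GSS} G.~Gilardi, A.~Signori, J.~Sprekels, Nutrient control for a viscous
Cahn--Hilliard--Keller--Segel model with logistic source describing tumor growth,
\emph{Discrete Contin. Dyn. Syst. Ser.~S} {\bf16} (2023), 3552--3572.

\bibitem{GLRS} A.~Giorgini, K.~F.~Lam, E.~Rocca, G.~Schimperna, On the existence
of strong solutions to the Cahn--Hilliard--Darcy system with mass source,
\emph{SIAM J. Math. Anal.} {\bf54} (2022), 737--767.

\bibitem{Henry} D.~Henry, \emph{Geometric Theory of Semilinear Parabolic
Equations}, Lecture Notes in Math. 840, Springer, 1981.

\bibitem{LRS} R.~Lasarzik, E.~Rocca, G.~Schimperna, Weak solutions and weak-strong
uniqueness for a Cahn--Hilliard type model with chemotaxis, arXiv:2604.18211.

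\bibitem{LM} J.-L.~Lions, E.~Magenes, \emph{Non-Homogeneous Boundary Value
Problems and Applications, Vol.~I}, Springer, 1972.

\bibitem{MZ} A.~Miranville, S.~Zelik, Robust exponential attractors for
Cahn--Hilliard type equations with singular potentials, \emph{Math. Methods Appl.
Sci.} {\bf27} (2004), 545--582.

\bibitem{NSY} T.~Nagai, T.~Senba, K.~Yoshida, Application of the Trudinger--Moser
inequality to a parabolic system of chemotaxis, \emph{Funkcial. Ekvac.} {\bf40}
(1997), 411--433.

\bibitem{OTYM} K.~Osaki, T.~Tsujikawa, A.~Yagi, M.~Mimura, Exponential attractor
for a chemotaxis-growth system of equations, \emph{Nonlinear Anal.} {\bf51}
(2002), 119--144.

\bibitem{RSS} E.~Rocca, G.~Schimperna, A.~Signori, On a
Cahn--Hilliard--Keller--Segel model with generalized logistic source describing
tumor growth, \emph{J. Differential Equations} {\bf343} (2023), 530--578.

\bibitem{Simon} J.~Simon, Compact sets in the space $L^p(0,T;B)$, \emph{Ann. Mat.
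Pura Appl.}~(4) {\bf146} (1987), 65--96.

\bibitem{Tru} N.~S.~Trudinger, On imbeddings into Orlicz spaces and some
applications, \emph{J. Math. Mech.} {\bf17} (1967), 473--483.

\end{thebibliography}

\end{document}
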